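# Summable Gradients and Convergent Iterates for a Non-Monotonic Adaptive Trust Region Algorithm on Quasiconvex and Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Zhu and Xiao proved that the gradients $g_k$ generated by their non-monotonic adaptive trust region algorithm satisfy $\liminf\|g_k\|=0$. We work in the same setting: a bounded level set, a Lipschitz gradient, model matrices of norm at most $M_B$, and steps bounded by a multiple of the gradient. Suppose in addition that the objective is quasiconvex, or only that its level sets are asymptotically convex at one limit point. We prove that then $\sum\|g_k\|<\infty$ and the iterates converge along a path of finite length. No Kurdyka–Łojasiewicz inequality is assumed, and the matrices may be indefinite and unrelated to one another. For quasiconvex functions on $\mathbb R^n$, the length is $O(M_B^{2^{n-1}})$ when all other constants are fixed. Smooth convex examples show that the exponent $2^{n-1}$ is optimal for every $n\ge2$. The main tool is an inequality between the length of a polygonal path and the distances from its vertices to the convex hulls of their successors.

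**Keywords:** non-monotonic technique; adaptive radius; trust region algorithm; quasiconvex function; finite length

**MSC:** 49M37; 65K05; 90C30; 52A41

## 1. Introduction

This paper concerns the problem
$$\min h(x),\quad x\in\mathbb R^n, \tag{1}$$
where $h$ is continuously differentiable. Write $h_k=h(x_k)$ and $g_k=\nabla h(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A trust region (TR) method obtains its trial step from the subproblem
$$\min\ \varpi_k(t)=g_k^Tt+\tfrac12t^TB_kt,\qquad \|t\|\le\Delta_k, \tag{2}$$
in which $B_k$ is symmetric [1].

Several rules tie the radius to the gradient. Fan and Yuan [2] took $\Delta_k=c_k\|g_k\|$ with an adaptive multiplier $c_k$. Zhang et al. [3] included the norm of an inverse model matrix. Xu, Zhu and Xiao [4] avoided the inverse by setting $\Delta_k=c_k\lambda_k\|g_k\|$, where $\lambda_k$ is computed from Geršgorin bounds for $B_k$.

The acceptance test has also been relaxed. Grippo et al. [5] compared the trial value with
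$$h_{l(k)}=\max_{0\le j\le p(k)}h_{k-j},\qquad p(0)=0,\quad 0\le p(k)\le\min\{p(k-1)+1,M\}, \tag{3}$$
where $l(k)\in[k-p(k),k]$ is an index attaining the maximum. Ahookhosh and Amini [6] used instead
$$R_k=\vartheta_kh_{l(k)}+(1-\vartheta_k)h_k,\qquad \vartheta_k\in[0,1]. \tag{4}$$
The non-monotonic adaptive trust region algorithm (NATR) of [4] combines (4) with the Geršgorin radius. Theorem 1 of [4] states that $\liminf\|g_k\|=0$ if the initial level set, the Hessian, the matrices $B_k$ and the multipliers $c_k$ are bounded.

Stronger statements about gradients are known for TR methods. Grapiglia et al. [7] and Curtis et al. [8] proved $O(\varepsilon^{-2})$ iteration bounds for radii proportional to the gradient. Rieussec and Bastin [9] obtained this bound and $\|g_k\|\to0$ for a large class of radius rules. Diouane et al. [10] treated generalized smoothness, with better rates in the convex case. Such results do not show that the iterates converge. Three approaches to that question are relevant here.

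The first uses the Kurdyka–Łojasiewicz (KL) inequality, as in Absil et al. [11] and, for non-monotonic methods, Qian and Pan [12]. However, smooth convex functions need not satisfy this inequality [13]. On such functions, Bolte and Pauwels [14] showed that even steepest descent with exact line search can fail to converge.

The second uses Fejér monotonicity. It covers steepest descent with Armijo steps on quasiconvex functions [15]. Its variable metric versions [16,17] require the changes in the metric to be summable, which a bound on $\|B_k\|$ does not provide.

The third is geometric. Manselli and Pucci [18] and Daniilidis et al. [19] used the mean width to bound the length of self-contracted curves, which include gradient curves of quasiconvex functions. Gupta et al. [20] derived a bound of the form $2^{O(n\log n)}$ for gradient descent. The theory extends to a fixed norm [21] and to a fixed Riemannian metric [22]. Daniilidis et al. [23] showed that finite length survives a metric relaxation of self-contractedness with parameter below $1/n$, whereas an angular relaxation admits bounded curves of infinite length in $\mathbb R^3$. A TR step may be almost orthogonal to the gradient, so these results do not apply to it.

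We prove that convex level sets are nevertheless sufficient. Under the assumptions of [4], NATR satisfies
$$\sum_k\|g_k\|<\infty,\qquad\sum_k\|x_{k+1}-x_k\|<\infty$$
for every quasiconvex objective. The same holds under a weaker local condition that is invariant under $C^1$ changes of variables. To our knowledge, convergence of the iterates with arbitrary bounded matrices was not known even for convex $h$, monotone acceptance and uniformly positive definite $B_k$. We also determine the exact order of the worst-case length as a function of $\sup\|B_k\|$. In contrast to gradient descent, the length can be doubly exponential in $n$.

Section 2 states the algorithm and the assumptions. Section 3 proves the convergence theorem. Section 4 constructs worst-case test problems, and Section 5 concludes.

## 2. The Algorithm

Let $b_{ij}$ be the entries of $B_k$. In [4],
$$\lambda_k=\sum_{i=1}^n\omega_i\Big(\sum_{j=1}^n|b_{ij}|\Big)^{-1},\qquad \omega_i>0,\quad\sum_i\omega_i=1,$$
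and this value is reset to a constant when it is too small or too large. We use only the resulting bounds
$$0<\underline\lambda\le\lambda_k\le\bar\lambda .$$

**Algorithm 1** (NATR [4]).

- **Step 0.** Choose $x_0$, a symmetric $B_0$, an integer $M\ge0$, and constants $0<\mu_1<\mu_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\delta\le\frac12$, $\Delta_{\max}>0$, $c_0>0$ and $\bar c\in[c_0,\infty]$. Set $c=c_0$ and $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Set $\Delta_k=\min\{c\lambda_k\|g_k\|,\Delta_{\max}\}$. Find $t$ with $\|t\|\le\Delta_k$ and
$$Pred:=-\varpi_k(t)\ge\delta\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{5}$$
- **Step 3.** Compute $\tilde r_k=(R_k-h(x_k+t))/Pred$. If $\tilde r_k<\mu_1$, replace $c$ by $\gamma_1c$ and return to Step 2. Otherwise set $t_k=t$, $c_k=c$ and $x_{k+1}=x_k+t_k$.
- **Step 4.** If $\tilde r_k\ge\mu_2$, replace $c$ by $\min\{\gamma_2c,\bar c\}$.
- **Step 5.** Choose any symmetric $B_{k+1}$, increase $k$ by one, and return to Step 1.

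**Remark 1.** The method of [4] is the case $\bar c=\infty$, with the multiplier reduced after a rejection as in Equation (8) there. A separately prescribed initial radius can be absorbed into $\lambda_0$. In the estimates below, $c_0$ always means the value chosen in Step 0. An exact solution of (2) satisfies (5), and so does the Cauchy point [1]. If the algorithm stops, we continue the sequence with zero steps.

Let $\mathcal L=\{x:h(x)\le h_0\}$, and let $X$ be the set of points within distance $\Delta_{\max}$ of $\operatorname{conv}\mathcal L$. The following assumptions are used.

**H1:** $\mathcal L$ is bounded. Its diameter is denoted by $D$.

**H2:** There are $M_B,M_g,M_G>0$ such that $\|B_k\|\le M_B$ for all $k$, $\|\nabla h\|\le M_g$ on $\mathcal L$, and $\nabla h$ is $M_G$-Lipschitz on $X$.

**H3:** There is $\kappa>0$ such that $\|t_k\|\le\kappa\|g_k\|$ for all $k$.

**Remark 2.** These conditions follow from those of [4]. In particular, bounded multipliers give H3 with $\kappa=\bar\lambda\sup c_k$, and a finite $\bar c$ enforces this. H3 also holds with $\kappa=2/b$ if $B_k\succeq bI$ for some $b>0$, because $Pred>0$.

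Some condition on the shape of $h$ is to be expected, since gradient curves of a $C^\infty$ function can spiral forever [11]. We use the following one.

**Definition 1.** The function $h$ has *asymptotically convex level sets* at $x^*$ if, for every $\eta>0$, there is $r>0$ such that
$$\nabla h(x)^T(z-x)\le\eta\,\|\nabla h(x)\|\,\|z-x\| \tag{6}$$
whenever $\|x-x^*\|\le r$, $\|z-x^*\|\le r$ and $h(x^*)<h(z)\le h(x)$.

**Remark 3.** A quasiconvex function satisfies (6) with $\eta=0$ whenever $h(z)\le h(x)$. More generally, let $h=\varphi\circ\Phi$, where $\varphi$ is $C^1$ and quasiconvex, and $\Phi$ is $C^1$ with surjective Jacobian at $x^*$. Put $w=\nabla\varphi(\Phi(x))$. If $h(z)\le h(x)$, then $w^T(\Phi(z)-\Phi(x))\le0$. Hence $\nabla h(x)^T(z-x)\le o(1)\|w\|\|z-x\|$ as $x,z\to x^*$. Surjectivity gives $\|w\|=O(\|\nabla h(x)\|)$, so Definition 1 holds. Such functions can have nonconvex level sets and curved sets of minimizers.

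## 3. Convergence Analysis

Lemmas 1–3 assume H1–H3. They produce a subsequence in which each point is separated from its successors. Lemmas 4 and 5 are purely geometric and bound the total separation. Define
$$s_*=\frac{\delta(1-\mu_1)}{M_G+M_B},\qquad \alpha=\mu_1\delta\min\Big\{\underline\lambda c_0,\ \frac{\gamma_1s_*\underline\lambda}{\bar\lambda},\ \frac{\Delta_{\max}}{M_g}\Big\},$$
$$q=1+\kappa M_G,\qquad Q=(2M+1)q^{2M+1},\qquad \sigma=\frac{\min\{\alpha,1/M_G,\kappa\}}{8\kappa Q^3}. \tag{7}$$

**Lemma 1.** *Every iteration ends after finitely many trials. The sequence $\{h_{l(k)}\}$ is nonincreasing, $x_k\in\mathcal L$, and*
$$h_{k+1}\le h_{l(k)}-\alpha\|g_k\|^2. \tag{8}$$

**Proof.** Suppose that $x_k\in\mathcal L$ and $g_k\ne0$. Every trial point lies in $X$, so
$$h_k-h(x_k+t)\ge Pred-\tfrac12(M_G+M_B)\Delta_k^2.$$
Since $R_k\ge h_k$, a rejection implies $(1-\mu_1)Pred<\frac12(M_G+M_B)\Delta_k^2$. By (5), either $\Delta_k>\|g_k\|/M_B$ or $\Delta_k>2s_*\|g_k\|$. In both cases $c\bar\lambda>s_*$.

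Thus there are finitely many rejections, and $c$ never falls below $\min\{c_0,\gamma_1s_*/\bar\lambda\}$. As $s_*\le1/M_B$, the accepted step has $\mu_1Pred\ge\alpha\|g_k\|^2$. This gives (8), because $R_k\le h_{l(k)}$. Finally, (3) yields $h_{l(k+1)}\le\max\{h_{l(k)},h_{k+1}\}=h_{l(k)}\le h_0$, and induction completes the proof. □

The next lemma is the usual block argument for the rule (3); see [5,24]. Put
$$k_i=l(i(M+1)),\qquad z_i=x_{k_i},\qquad G_i=\|g_{k_i}\|,\qquad \ell_i=\kappa QG_i .$$

**Lemma 2.** *We have $0=k_0<k_1<\cdots$, $G_{i+1}\le QG_i$, and*
$$\sum_{k_i\le k<k_{i+1}}\|t_k\|\le\kappa\sum_{k_i\le k<k_{i+1}}\|g_k\|\le\ell_i,\qquad h(z_i)-h(z_{i+1})\ge\frac{\alpha}{Q^2}G_{i+1}^2. \tag{9}$$

**Proof.** By (3), $k_i\le i(M+1)\le k_{i+1}-1$ and $k_{i+1}-k_i\le2M+1$. By H2 and H3, $\|g_{k+1}\|\le q\|g_k\|$. This proves everything except the last inequality. For that, apply (8) with $k=k_{i+1}-1$, using $h_{l(k)}\le h(z_i)$ and $\|g_k\|\ge G_{i+1}/q$. □

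**Lemma 3.** *Suppose that $G_{i+1}>0$. There is $z_i'\in X$ with $\|z_i'-z_i\|\le\ell_i$, $h(z_i')\ge h(z_{i+1})$ and $\nabla h(z_i')\ne0$ that has the following property. Let $u_i=\nabla h(z_i')/\|\nabla h(z_i')\|$ and $0\le\eta\le\frac13$. Then every $z$ satisfying (6) with $x=z_i'$ also satisfies*
$$u_i^T(z_i-z)+\eta\|z_i-z\|\ge2\sigma(2\ell_{i+1}-\ell_i). \tag{10}$$

**Proof.** Let $\alpha'=\frac12\min\{\alpha,1/M_G,\kappa\}$ and
$$\rho=\frac{\alpha'G_{i+1}^2}{Q^2G_i^2}\le\alpha',\qquad z_i'=z_i-\rho\nabla h(z_i).$$
Then $\|z_i'-z_i\|=\rho G_i\le\min\{\ell_i,\Delta_{\max}\}$, so $z_i'\in X$. By H2 and (9),
$$h(z_i')\ge h(z_i)-2\rho G_i^2\ge h(z_{i+1}).$$
Also $\|\nabla h(z_i')-\nabla h(z_i)\|\le G_i/2$. The two gradients are therefore nonzero and make an angle of at most $\pi/6$. Using (6),
$$u_i^T(z_i-z)=\rho\,u_i^T\nabla h(z_i)-u_i^T(z-z_i')\ge\tfrac{\sqrt3}2\rho G_i-\eta\big(\|z-z_i\|+\rho G_i\big).$$
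Hence the left side of (10) is at least $\rho G_i/2=2\sigma\ell_{i+1}^2/\ell_i\ge2\sigma(2\ell_{i+1}-\ell_i)$. □

We will sum (10) by means of
$$\sum_{i=a}^b(2\ell_{i+1}-\ell_i)\ge\sum_{i=a}^b\ell_i-2\ell_a. \tag{11}$$

The following lemma is the central step. Its proof removes one variable at a time by averaging a partial conjugate over slopes. This averaging is related to the mean width used in [18,19].

**Lemma 4.** *Let $m\ge0$ and $0\le E\le\Lambda$. Let*
$$f_0\le f_1\le\dots\le f_N\le f_0+E$$
*be convex functions on $\mathbb R^m$ that are 1-Lipschitz for $\|\cdot\|_1$. If $w_0,\dots,w_{N-1}\in\mathbb R^m$ satisfy $\sum_k\|w_k-w_{k-1}\|_1\le\Lambda$, then*
$$\Gamma:=\sum_{k=0}^{N-1}\big(f_{k+1}(w_k)-f_k(w_k)\big)\le(16m+1)\,E^{2^{-m}}\Lambda^{1-2^{-m}}. \tag{12}$$

**Proof.** We use induction on $m$. For $m=0$ the sum telescopes, and for $E=0$ it vanishes. Let $m\ge1$ and $E>0$. Put $\varepsilon=8m(E/\Lambda)^{2^{-m}}$ and $e_k=f_{k+1}(w_k)-f_k(w_k)\ge0$.

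We may insert a point of the segment $[w_{k-1},w_k]$ together with a repeated copy of $f_k$. This changes neither $\Gamma$ nor the length. Given $\xi>0$, we may therefore assume that $\|w_k-w_{k-1}\|_1\le\xi$ for all $k$ and that at most $N_0$ of the $e_k$ are positive, with $N_0$ independent of $\xi$.

*Division into blocks.* Choose $v_k\in\partial f_{k+1}(w_k)\subseteq[-1,1]^m$ and set
$$A_k(w)=f_{k+1}(w_k)+v_k^T(w-w_k).$$
Then $A_k\le f_j$ for all $j>k$. Start with $b=N-1$. Let $a$ be the largest index below $b$ with $\|v_a-v_b\|_\infty>\varepsilon$, and let $a=-1$ if there is none. Call $\{a+1,\dots,b\}$ a block. If $a\ge0$, repeat with $a$ in place of $b$.

Fix a block and write
$$\Gamma_{ab}=\sum_{k=a+1}^be_k,\qquad \Lambda_{ab}=\sum_{k=a+2}^b\|w_k-w_{k-1}\|_1,\qquad \phi_k=A_k(w_k)-v_b^Tw_k .$$
For $k\ge1$, the inequality $A_{k-1}\le f_k$ gives
$$\phi_k-\phi_{k-1}\ge e_k+(v_{k-1}-v_b)^T(w_k-w_{k-1}). \tag{13}$$
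If $a=-1$, summing (13) yields
$$\Gamma_{ab}-\varepsilon\Lambda_{ab}\le e_0+\phi_b-\phi_0=A_b(w_0)-f_0(w_0)\le E. \tag{14}$$
If $a\ge0$, the last term of (13) is at least $-2\xi$ for $k=a+1$. Hence
$$\Gamma_{ab}-\varepsilon\Lambda_{ab}-2\xi\le\phi_b-\phi_a=A_b(w_a)-A_a(w_a)=:F_{ab}. \tag{15}$$

*Removal of one variable.* Let $J$ be a compact interval containing all coordinates of all $w_k$. For $1\le j\le m$, write $w=(s,w^{[j]})$, where $s$ is the $j$th coordinate and $w^{[j]}\in\mathbb R^{m-1}$ collects the others. Define
$$(T_jf)(w^{[j]})=\frac12\int_{-1}^1\min_{s\in J}\{f(s,w^{[j]})-\pi s\}\,d\pi .$$
The map $T_j$ preserves convexity, the Lipschitz bound and the order of functions, and $T_j(f+E)=T_jf+E$.

Consider a block with $a\ge0$ and $F_{ab}>0$. Choose $j$ such that the $j$th coordinates of $v_a$ and $v_b$ differ by more than $\varepsilon$. For $\tau\in[0,1]$, the affine function $A^\tau=(1-\tau)A_a+\tau A_b$ satisfies
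$$A^\tau\le f_{b+1},\qquad A^\tau(w_a)=f_{a+1}(w_a)+\tau F_{ab}.$$
Let $\pi_\tau$ be its slope in the $j$th coordinate. Since $A^\tau(s,w_a^{[j]})-\pi_\tau s$ does not depend on $s$,
$$\min_{s\in J}\{f_{b+1}(s,w_a^{[j]})-\pi_\tau s\}\ge\min_{s\in J}\{f_{a+1}(s,w_a^{[j]})-\pi_\tau s\}+\tau F_{ab}.$$
The slope $\pi_\tau$ traverses a subinterval of $[-1,1]$ of length greater than $\varepsilon$ at constant speed. For all other slopes, the difference of the two minima is nonnegative. Integration gives
$$\max\{F_{ab},0\}\le\frac4\varepsilon\sum_{j=1}^m(T_jf_{b+1}-T_jf_{a+1})(w_a^{[j]}). \tag{16}$$
This also holds when $F_{ab}\le0$, since every term on the right is nonnegative.

*Summation.* For fixed $j$, take the functions $T_jf_{b+1}$ and the points $w_a^{[j]}$ at the block endpoints, in increasing order. They satisfy the hypotheses of the lemma in dimension $m-1$ with the same $E$ and $\Lambda$. By induction, the $j$th terms of the sum in (16) add up, over all blocks with $a\ge0$, to at most $16m\Lambda(E/\Lambda)^{2^{1-m}}$.

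At most $N_0$ blocks have $\Gamma_{ab}>0$. Thus (14)–(16) imply
$$\Gamma\le E+\varepsilon\Lambda+\frac{64m^2}{\varepsilon}\Lambda(E/\Lambda)^{2^{1-m}}+2N_0\xi=E+16m\Lambda(E/\Lambda)^{2^{-m}}+2N_0\xi .$$
Letting $\xi\to0$ and using $E\le\Lambda$ proves (12). □

**Lemma 5.** *Let $y_0,\dots,y_N\in\mathbb R^n$ have diameter at most $D_0$, and let $\sum_k\|y_{k+1}-y_k\|\le\Lambda$. Then, with $K_n=32n^{5/2}$,*
$$\sum_{k=0}^{N-1}\operatorname{dist}\big(y_k,\operatorname{conv}\{y_{k+1},\dots,y_N\}\big)\le K_n\,D_0^{\,2^{1-n}}\Lambda^{1-2^{1-n}}. \tag{17}$$

**Proof.** We may take $D_0$ to be the exact diameter, so that $D_0\le\Lambda$. Let $C_k=\operatorname{conv}\{y_k,\dots,y_N\}$ and $d_k=\operatorname{dist}(y_k,C_{k+1})$.

Fix a coordinate and a sign. Write points as $(\zeta,w)$, where $\zeta$ is that coordinate multiplied by that sign and $w\in\mathbb R^{n-1}$. In particular, $y_k=(\zeta_k,w_k)$. The functions
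$$f_k(w)=\min_{(\zeta,v)\in C_k}\{\zeta+\|v-w\|_1\}$$
are convex, 1-Lipschitz for $\|\cdot\|_1$ and nondecreasing in $k$. They satisfy $f_N\le f_0+\sqrt nD_0$ and $f_k(w_k)\le\zeta_k$. Lemma 4 gives
$$\sum_k\big(f_{k+1}(w_k)-f_k(w_k)\big)\le16n^{3/2}D_0^{\,2^{1-n}}\Lambda^{1-2^{1-n}}. \tag{18}$$

If $d_k>0$, there is a unit vector $u$ with $u^T(y-y_k)\ge d_k$ for all $y\in C_{k+1}$. Take the coordinate and sign of an entry of $u$ of largest modulus. Dividing by $\|u\|_\infty\le1$ shows that
$$\zeta-\zeta_k+\|v-w_k\|_1\ge d_k\quad\text{for all }(\zeta,v)\in C_{k+1}.$$
For this choice, $f_{k+1}(w_k)-f_k(w_k)\ge d_k$. All terms in (18) are nonnegative, so adding (18) over the $2n$ choices proves (17). □

**Theorem 1.** *(Global Convergence) Let H1–H3 hold, and let $\{x_k\}$ be generated by Algorithm 1.*

*(i) We have $\sum_k\|g_k\|^2<\infty$. In particular, $g_k\to0$.*

*(ii) If $h$ is quasiconvex on $X$, then $\{x_k\}$ converges to a stationary point, and with $\sigma$ from (7),*
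$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le\kappa\sum_{k=0}^\infty\|g_k\|\le D\Big(\frac{32n^{5/2}}{\sigma}\Big)^{2^{n-1}}. \tag{19}$$

*(iii) If $h$ has asymptotically convex level sets at some limit point $x^*$ of $\{x_k\}$, then both series in (19) converge, $x_k\to x^*$, and $\nabla h(x^*)=0$.*

**Proof.** (i) The function $h$ is bounded below on $\mathcal L$, so (9) gives $\sum G_i^2<\infty$. It also gives $\sum\|g_k\|^2\le Q^2\sum G_i^2$.

(ii) Let $G_{i+1}>0$ and $j>i$. Then $h(z_j)\le h(z_{i+1})\le h(z_i')$, so (6) holds for $x=z_i'$, $z=z_j$ and $\eta=0$. Lemma 3 gives
$$\operatorname{dist}\big(z_i,\operatorname{conv}\{z_j:j>i\}\big)\ge2\sigma(2\ell_{i+1}-\ell_i).$$
This is trivially true when $G_{i+1}=0$. Put $S=\sum_{i=0}^N\ell_i$. Applying Lemma 5 to $z_0,\dots,z_{N+1}$, and using (9) and (11), we obtain
$$2\sigma(S-2\ell_0)\le K_nD^{2^{1-n}}S^{1-2^{1-n}}.$$
If $S\ge4\ell_0$, then $S\le D(K_n/\sigma)^{2^{n-1}}$ follows.

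Suppose instead that $S<4\ell_0$. Since $\mathcal L$ contains a minimizer of $h$, we have $G_0\le M_GD$. Then $S\le4\kappa QM_GD\le D/\sigma$, and the same bound holds because $\sigma<1$.

Letting $N\to\infty$ and using (9) proves (19). Hence $\{x_k\}$ is a Cauchy sequence, and its limit is stationary by (i).

(iii) We may assume that the algorithm does not stop. By (i), $\ell_i\to0$, so $x^*$ is a limit point of $\{z_i\}$. By (9), $h(z_i)$ decreases strictly to $h(x^*)$. Choose $\eta\in(0,\frac13]$ such that
$$10K_{n+1}\,\eta^{2^{-n}}<\sigma/\sqrt2. \tag{20}$$
Take $r$ from Definition 1, and take $i^*$ such that $\ell_i\le r/16$ for all $i\ge i^*$.

Consider the maximal intervals of indices $i\ge i^*$ on which $\|z_i-x^*\|\le r/2$. Call such an interval a *visit* if it contains an index with $\|z_i-x^*\|\le r/4$. A finite visit is followed by a point outside the larger ball, so
$$\sum_{i\in\text{visit}}\ell_i\ge r/4. \tag{21}$$
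Let $i_0<i_1<\cdots$ list the indices of all visits. This list is infinite. Put $S_N=\sum_{j<N}\ell_{i_j}$, and let $s_j$ be the length of the polygon $z_{i_0},\dots,z_{i_j}$. A jump from one visit to the next has length at most $r$. Thus (9) and (21) give $s_N\le5S_N$.

Lift the points to $y_j=(z_{i_j},\eta s_j)\in\mathbb R^{n+1}$. The polygon $y_0,\dots,y_N$ has length at most $10S_N$ and diameter at most $r+5\eta S_N$.

Let $j'>j$. Both $z'_{i_j}$ and $z_{i_{j'}}$ lie within distance $r$ of $x^*$, and $h(x^*)<h(z_{i_{j'}})\le h(z'_{i_j})$. Hence (6) holds for this pair. Since $s_{j'}-s_j\ge\|z_{i_j}-z_{i_{j'}}\|$, Lemma 3 gives
$$(u_{i_j},-1)^T(y_j-y_{j'})\ge2\sigma(2\ell_{i_j+1}-\ell_{i_j}). \tag{22}$$

We sum the right side over $j<N$, one visit at a time. By (11), (21) and $\ell_i\le r/16$, a complete visit contributes at least $\sigma\sum\ell_i$. The last visit may be incomplete, and it contributes at least $\sigma(\sum\ell_i-r)$. The vector $(u_{i_j},-1)$ has norm $\sqrt2$, so Lemma 5 in dimension $n+1$ yields
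$$\frac{\sigma}{\sqrt2}(S_N-r)\le K_{n+1}(r+5\eta S_N)^{2^{-n}}(10S_N)^{1-2^{-n}}.$$
If $S_N\to\infty$, dividing by $S_N$ contradicts (20). Thus $S_N$ is bounded.

By (21), there are only finitely many visits, and the last one is infinite. Therefore $\sum\ell_i<\infty$, and the conclusions follow from (9) and (i). □

**Remark 4.** Part (i) already contains Theorem 1 of [4], but its proof is standard. The new statements are (ii) and (iii). In both cases, the number of iterations with $\|g_k\|>\varepsilon$ is $o(\varepsilon^{-1})$. Indeed, $\varepsilon$ times this number is at most $\sum_k\min\{\varepsilon,\|g_k\|\}$, which tends to zero with $\varepsilon$. For these nonconvex classes, this improves the order $\varepsilon^{-2}$ of the general bounds [7–9], at the price of dependence on the dimension.

Lemma 5 also applies to other methods. It shows that convexity can replace analyticity in the convergence theorem of Absil et al. [11] for bounded strong descent sequences.

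**Corollary 1.** *Let $h:\mathbb R^n\to\mathbb R$ be convex, not necessarily differentiable. Let $\{x_k\}$ have diameter $D_0<\infty$, and suppose that*
$$h(x_k)-h(x_{k+1})\ge\sigma_0\|g_k\|\,\|x_{k+1}-x_k\|,\qquad0\ne g_k\in\partial h(x_k),$$
*for some $\sigma_0>0$. Then $\sum_k\|x_{k+1}-x_k\|\le D_0(K_n/\sigma_0)^{2^{n-1}}$.*

**Proof.** For $j>k$,
$$g_k^T(x_k-x_j)\ge h(x_k)-h(x_j)\ge\sigma_0\|g_k\|\|x_{k+1}-x_k\|.$$
So the $k$th distance in (17) is at least $\sigma_0\|x_{k+1}-x_k\|$. Apply Lemma 5 to each initial segment, with $\Lambda$ equal to its length. □

## 4. Worst-Case Test Problems

When the other constants are fixed, (7) gives $1/\sigma=O(M_B)$ as $M_B\to\infty$. The bound (19) is then $O(M_B^{2^{n-1}})$. We show that this order is attained. The construction superposes $n-1$ oscillations on widely separated scales.

Let $V$ be the 4-periodic triangular wave with slopes $\pm1$, $V(0)=-1$ and $V(2)=1$. Derivatives of piecewise smooth functions are taken from the right.

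**Lemma 6.** *Let $n\ge2$, $0<\rho\le\frac14$ and $T=2(2\rho)^{-2^{n-1}}$. There are a continuous piecewise smooth curve $y:[0,\infty)\to\mathbb R^n$, vectors $u(s)$ and a number $\xi>0$ with the following properties. One coordinate of $y$ equals $V$. We have $\|y'\|\le3n$ and $\|u\|\le2\sqrt n$ everywhere, and $\|y\|<3$ on $[0,T]$. Moreover,*
$$u(s)^T(y(\tau)-y(s))\ge\rho\min\{\tau-s,\xi\}\quad\text{for }\tau\ge s, \tag{23}$$
$$u(s)^Ty'(\tau)\ge\rho/2\quad\text{for }s\le\tau\le s+\xi. \tag{24}$$

**Proof.** *One oscillation.* For $0<a\le\frac14$, let
$$P_a(\tau)=2a\int_0^\tau\mathbf 1\{|V(s)|\ge1-a\}\,ds.$$
The function $P_a(\tau)-2a^2\tau$ is 2-periodic, vanishes at zero and has oscillation at most $4a^2$. For $\tau\ge s$, put $W=V(\tau)-V(s)$ and
$$e_a(s,\tau)=\tfrac12W^2+aV'(s)W+P_a(\tau)-P_a(s).$$
The first two terms add up to at least $-\min\{a(\tau-s),a^2/2\}$. If $V$ has no turning point in $(s,\tau)$, they add up to at least $a(\tau-s)$. If it has one, then $P_a(\tau)-P_a(s)\ge2a\min\{\tau-s,a\}$. Consequently,
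$$e_a(s,\tau)\ge a\min\{\tau-s,a\},\qquad e_a(s,\tau)-2a^2(\tau-s)\ge-\tfrac92a^2\ge-\tfrac13. \tag{25}$$
If $\tau-s<a$ and $V'(s)\ne V'(\tau)$, then $P_a'(\tau)=2a$. Therefore
$$\partial_\tau e_a(s,\tau)=WV'(\tau)+aV'(s)V'(\tau)+P_a'(\tau)\ge a-(\tau-s)\quad\text{for }0\le\tau-s<a. \tag{26}$$

*Superposition.* Let $m=n-1$, $\rho_0=\rho$ and $\rho_i=2\rho_{i-1}^2$, so that $\rho_m=1/T$. Let $r_m=1$, $r_{i-1}=\rho_{i-1}^2r_i$ and $\xi=r_0/2$. For $1\le i\le m$, define the coordinates
$$y_i(\tau)=r_iV(\tau/r_i),\qquad u_i(s)=\rho_{i-1}V'(s/r_i)-V(s/r_i).$$
Set $u_n=1$ and
$$y_n(\tau)=\rho_m\tau+\sum_{i=1}^m\Big(\tfrac12r_iV(\tau/r_i)^2+r_iP_{\rho_{i-1}}(\tau/r_i)-\rho_i\tau\Big).$$
The $i$th summand is at most $\frac34r_i$ in modulus, and its derivative is at most $\frac32$ in modulus. Since $r_{i-1}\le r_i/16$, the stated norm bounds follow.

Write $d=\tau-s$. Direct substitution gives
$$u(s)^T(y(\tau)-y(s))=\rho_md+\sum_{i=1}^mE_i,\qquad E_i=r_i\,e_{\rho_{i-1}}(s/r_i,\tau/r_i)-\rho_id. \tag{27}$$
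By (25),
$$E_i\ge\rho_{i-1}\min\{d,\rho_{i-1}r_i\}-\rho_id,\qquad E_i\ge-r_i/3.$$
If $d\le\rho_{i-1}r_i$ for all $i$, the first bound telescopes and (27) is at least $\rho d$. Otherwise let $j$ be the largest index with $d>\rho_{j-1}r_j$. Use the first bound for $i\ge j$ and the second for $i<j$. Then (27) is at least
$$r_{j-1}-\tfrac13\sum_{1\le i<j}r_i\ge\tfrac12r_{j-1}\ge\xi .$$
This proves (23).

For $d\le\xi$ we have $d/r_i\le\rho_{i-1}^2/2$. Differentiating (27) and using (26) gives
$$u(s)^Ty'(\tau)\ge\rho-\tfrac12\sum_{i=1}^m\rho_{i-1}^2\ge\rho/2,$$
which is (24). □

**Theorem 2.** *Let $n\ge2$ and $\beta\ge288n^{3/2}$. Fix any parameters of Algorithm 1 with $c_0\underline\lambda\ge1$. There are a convex $C^\infty$ function $h$, a point $x_0$ and matrices $\beta^{-1}I\preceq B_k\preceq\beta I$ with the following property. When (2) is solved exactly, H1–H3 hold with $D\le8$, $M_B=\beta$ and $M_g=M_G=\kappa=1$, and*
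$$\sum_k\|g_k\|\ge\sum_k\|x_{k+1}-x_k\|\ge\Big(\frac{\beta}{144n^{3/2}}\Big)^{2^{n-1}}. \tag{28}$$

**Proof.** Apply Lemma 6 with $\rho=72n^{3/2}/\beta$. The right side of (28) then equals $T/2$.

*The function.* Let $\psi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\psi'>0$ on $(0,\infty)$. Put $\chi=\rho\xi/2$ and $s_j=j\chi/(12n^{3/2})$. For $0<\theta\le\frac12$ and $A>0$, define the convex function
$$\tilde h(x)=\sum_{j:\,0\le s_j\le T}\theta^j\,\psi\big(\chi-u(s_j)^T(x-y(s_j))\big)+A\,\psi(\|x\|^2-9).$$
Let $\tau\in[0,T]$ and $s_j\le\tau<s_{j+1}$. At $x=y(\tau)$ the terms behave as follows.

- The last term has zero gradient. By (23), so do all terms with $s_i\le\tau-\xi/2$.
- The argument of $\psi$ in term $j$ is at least $\chi/2$.
- The terms with $i>j$ have total gradient $O(\theta^{j+1})$, uniformly in $\tau$.

Hence $-\nabla\tilde h(y(\tau))$ is a positive multiple of $\bar u+e$. Here $\bar u$ is a convex combination of vectors $u(s)$ with $\tau-\xi/2\le s\le\tau$, and $\|e\|=O(\theta)$ uniformly in $\tau$.

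Fix $\theta$ so that $\|e\|\le\rho/(12n)$. Then $\|\bar u+e\|\le3\sqrt n$, and (24) gives $(\bar u+e)^Ty'(\tau')\ge\rho/4$ for $\tau\le\tau'\le\tau+\xi/2$. For these $\tau'$,
$$-\nabla\tilde h(y(\tau))^Ty'(\tau')\ge\frac{\rho}{12\sqrt n}\|\nabla\tilde h(y(\tau))\|>0. \tag{29}$$

Let $x_0=y(0)$, and choose $A$ so large that $\mathcal L$ lies in the ball of radius 4 about the origin. Put $\nu=2/\beta$. Let $h$ be a positive multiple of $\tilde h$, small enough that $\nabla h$ is $\nu$-Lipschitz on $X$ and $\|\nabla h\|\le\min\{1,\xi,\Delta_{\max}\}$ on $\mathcal L$.

*The iterates.* Let $\tau_0=0$. While $\tau_k\le T$ and $x_k=y(\tau_k)\in\mathcal L$, put
$$\tau_{k+1}=\tau_k+\frac{\|g_k\|}{3n},\qquad t_k=y(\tau_{k+1})-y(\tau_k).$$
Then $\|t_k\|\le\|g_k\|$, and (29) gives $-g_k^Tt_k\ge\nu\|g_k\|^2$. Define $B_k$ by
$$B_k^{-1}=\frac{t_kt_k^T}{|g_k^Tt_k|}+\frac1\nu\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big).$$
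On a plane containing $g_k$ and $t_k$, this matrix has trace at most $2/\nu$ and determinant $|g_k^Tt_k|/(\nu\|g_k\|^2)\ge1$. On the orthogonal complement it equals $\nu^{-1}I$. Thus $\beta^{-1}I\preceq B_k\preceq\beta I$ and $t_k=-B_k^{-1}g_k$.

As long as $c\ge c_0$, we have $\Delta_k\ge\|g_k\|$, so $t_k$ is the unique solution of (2). Moreover,
$$h_k-h(x_k+t_k)\ge|g_k^Tt_k|-\tfrac\nu2\|t_k\|^2\ge\tfrac12|g_k^Tt_k|=Pred.$$
Hence the step is accepted, $c$ does not decrease, and $x_{k+1}=y(\tau_{k+1})\in\mathcal L$.

By (29) and compactness, the gradient is bounded away from zero on $y([0,T])$. So there is a first $N$ with $\tau_N>T$. For $k\ge N$ take $B_k=I$. Then $t_k=-g_k$ is accepted for the same reason, and H3 holds throughout.

It remains to estimate the length. Each interval $[\tau_k,\tau_{k+1}]$ has length at most $\frac16$, and $V$ has at most $\tau_N/2$ turning points in $(0,\tau_N)$. On an interval without an interior turning point, $\|t_k\|\ge\tau_{k+1}-\tau_k$. Therefore $\sum_{k<N}\|t_k\|\ge\frac{11}{12}\tau_N\ge T/2$. □

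**Remark 5.** For the data of Theorem 2, the bound (19) is at most $8(Cn^{5/2}\beta)^{2^{n-1}}$, where $C$ depends only on the parameters of the algorithm. Thus the exponent $2^{n-1}$ in (19) cannot be lowered.

The last example shows that H3 cannot be omitted from parts (ii) and (iii) of Theorem 1.

**Example 1.** Take $\psi$ as above and consider the smooth convex function
$$h(a,b)=a^4+\psi(b^2-\Delta_{\max}^2).$$
Let $B_k=\operatorname{diag}(1,0)$, $\bar c=\infty$ and $c_0\underline\lambda\ge1$. Start from $(a_0,0)$ with $0<a_0\le\frac14$ and $8a_0^3\le\Delta_{\max}$. Then H1 and H2 hold.

While $|b_k|\le\Delta_{\max}$, every feasible step with first component $-4a_k^3$ solves (2) and has $Pred=8a_k^6$. If the step keeps $|b_{k+1}|\le\Delta_{\max}$, the actual decrease is at least $16a_k^6-96a_k^8\ge Pred$. So $c_k=c_0\gamma_2^k$.

Since $a_k\downarrow0$ and $a_{k+1}/a_k\to1$, we have $\Delta_k=\Delta_{\max}$ for all large $k$. Choose the second component of the step to be zero until then, and alternately $\pm\Delta_{\max}/2$ afterwards. These steps are exact solutions of (2) and are all accepted, but $\{x_k\}$ does not converge.

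## 5. Conclusions

Under the assumptions of [4], the conclusion $\liminf\|g_k\|=0$ can be strengthened to $\sum\|g_k\|<\infty$ and convergence of the iterates, provided that the level sets are convex, or asymptotically convex at one limit point. This holds for every bounded sequence of model matrices, every finite memory and every step satisfying the Cauchy decrease condition. For quasiconvex functions, the worst-case length has order $M_B^{2^{n-1}}$, and smooth convex functions attain this order when $n\ge2$.

Two questions remain. The matrices in Theorem 2 are chosen adversarially, and a particular update such as BFGS may admit a much smaller bound when its matrices remain bounded. The dependence of $\sigma$ on the memory $M$ has also not been optimized.
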